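# Wide Networks Extrapolate the Noise on the Boundary of Their Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

One Layer Norm (LN) is known to keep an infinitely wide network bounded for each fixed training set. The known bound diverges with the sample size and does not say what the network predicts outside its training domain. We determine this prediction in the large-sample limit. Consider a fully connected network of any depth, with an LN in any hidden layer, trained to convergence in the Neural Tangent Kernel (NTK) regime on $n$ noisy samples from a smooth domain in $\mathbb R^d$. For ReLU activations, we prove that its extrapolation converges in law, uniformly out to infinity, to the minimum-norm extension of the target plus a non-degenerate Gaussian field. This field is driven by white noise on the boundary of the domain. Its law depends neither on the sampling density nor on the shape of the noise distribution. We prove the limit theorem for all homogeneous activations of degree $p\in(1/2,3/2)$, with fluctuations of size $n^{(p-1)/d}$. Finally, we show that worst-case data behave very differently. If $d\ge3$ and the first LN comes after the first hidden layer, labels in $\{0,1\}$ can make a ReLU network's prediction exponentially large in $n$.

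## 1 Introduction

Training constrains a neural network only where there are data. Elsewhere, its output is decided by the architecture and the training rule, and a user needs to know whether that output can be trusted.

Ziomek, Whittle and Osborne [22] studied this question for infinitely wide networks. They proved that predictions can be unbounded without normalisation, and that one LN makes them bounded on the whole input space. Their bound grows with the number of samples and with the inverse of the smallest eigenvalue of the Gram matrix, so it worsens as data are added. They note that it may be loose for typical data.

This leaves the main questions open. Does the extrapolation stay bounded as the training set grows? Does it converge, and to what? Which training points determine it?

We answer these questions for random samples with label noise. A ReLU network stays bounded, but its extrapolation never becomes deterministic. The noise in the labels near the edge of the data is carried outwards and survives as a smooth random function. Our contributions are as follows.

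- Theorem 1 identifies the limit law of the whole extrapolating function as an integral against white noise on the boundary of the training domain.
- Theorem 2 identifies the limiting distribution of influence among the training points. All of it lies on the boundary.
- Corollary 1 gives ReLU networks a stability guarantee that is uniform in the sample size and free of Gram eigenvalues. It also shows that changing the sampling density does not reduce the limiting error.
- Theorem 3 shows that, with an LN placed after the first hidden layer, worst-case predictions grow exponentially with the sample size.

## 2 Preliminaries and Problem Setting

We use the model of [22]. The network has $L\ge1$ fully connected hidden layers, NTK parametrisation and bias scale $\sigma_b>0$. Some hidden layers have a parameter-free LN between the linear map and the activation
$$\phi(u)=c_+\max(u,0)^p+c_-\max(-u,0)^p .$$
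Let $\kappa(r)=\mathbb E[\phi(u)\phi(u')]$ for standard Gaussians $u,u'$ of correlation $r$, and scale $\phi$ so that $\kappa(1)=1$.

The limiting NTK is computed as follows [10, 22]. Start from $\Sigma^0=\Theta^0=x\cdot x'/d+\sigma_b^2$. For $l=0,\dots,L-1$, if hidden layer $l+1$ has an LN, first divide $\Sigma^l$ and $\Theta^l$ by $\sqrt{\Sigma^l(x,x)\Sigma^l(x',x')}$. Then put $q=\Sigma^l(x,x)$, $q'=\Sigma^l(x',x')$, $r_l=\Sigma^l/\sqrt{qq'}$ and
$$\Sigma^{l+1}=(qq')^{p/2}\kappa(r_l)+\sigma_b^2,\qquad \Theta^{l+1}=\Sigma^{l+1}+(qq')^{(p-1)/2}\kappa'(r_l)\,\Theta^l. \tag{1}$$
The NTK is $\Theta=\Theta^L$. As in [22], we study the limiting network trained to convergence and averaged over initialisation [15]. For inputs $X=(x_1,\dots,x_n)$ and labels $y$, it is
$$f_n(x)=\Theta(x,X)\Theta(X,X)^{-1}y=\sum_{i=1}^n w_i(x)\,y_i. \tag{2}$$
All our theorems concern (1) and (2). We write
$$\nu=p-\tfrac12,\qquad s=\tfrac d2+\nu,\qquad h=n^{-1/d}.$$
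Lemma 2 shows that $\Theta(X,X)$ is invertible for distinct inputs. It also shows that the reproducing kernel Hilbert space (RKHS) of $\Theta$ restricts to the Sobolev space $H^s$ on smooth bounded domains.

## 3 Theoretical Results

**Assumption 1.** The activation is not a polynomial, $p>1/2$, and at least one hidden layer has an LN.

**Assumption 2.** The set $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded $C^\infty$ domain with connected complement. The inputs are i.i.d. on $\Omega$ with density $\rho$, and $y_i=f^\star(x_i)+\sigma(x_i)\varepsilon_i$. Here $f^\star\in H^s(\Omega)$, and $\rho,\sigma$ are continuous and positive on $\bar\Omega$. The $\varepsilon_i$ are i.i.d., independent of the inputs, with mean zero and variance one.

ReLU and Leaky ReLU have $p=1$. Let $\bar f$ be the function of least RKHS norm that equals $f^\star$ on $\Omega$. It is what the network would learn from infinitely many noiseless labels.

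### 3.1 Extrapolation converges to a field of boundary noise

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $p<3/2$. There are a bounded function $\gamma>0$ on $\partial\Omega$ and functions $M_x\in L^2(\partial\Omega)$, $x\notin\bar\Omega$, depending only on the architecture and $\Omega$, with the following property. Let $W$ be white noise on $\partial\Omega$ with respect to surface measure, and put*
$$Z(x)=\int_{\partial\Omega}M_x(\xi)\,\sqrt{\gamma(\xi)}\;\rho(\xi)^{(p-1)/d}\,\sigma(\xi)\,W(d\xi).$$
*For every set $\mathcal O\subset\mathbb R^d$ at positive distance from $\Omega$, bounded or not,*
$$n^{(1-p)/d}\,(f_n-\bar f)\ \longrightarrow\ Z$$
*in law, for the supremum norm on $\mathcal O$. Moreover,*
$$\mathbb E\sup_{x\in\mathcal O}|f_n(x)-\bar f(x)|^2\le C\,n^{2(p-1)/d}\quad\text{for all }n,$$
*and $M_x\ne0$, so that $\operatorname{Var}Z(x)>0$, for almost every $x\notin\bar\Omega$.*

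The main step is a law of large numbers for the weights in (2).

**Theorem 2.** *In the setting of Theorem 1, for $x,x'\notin\bar\Omega$ and $\varphi\in C(\bar\Omega)$,*
$$n^{2(1-p)/d}\sum_{i=1}^n\varphi(x_i)\,w_i(x)\,w_i(x')\ \longrightarrow\ \int_{\partial\Omega}\varphi\,\gamma\,\rho^{2(p-1)/d}\,M_xM_{x'}\,d\xi$$
*in probability. If instead $p\ge3/2$, then for almost every $x\notin\bar\Omega$ there is $c>0$ such that $\sum_iw_i(x)^2\ge c\,n^{2(p-1)/d}$ with probability tending to one.*

*Proof sketch.* The functional $f^\star\mapsto\bar f(x)$ is a distribution on $\bar\Omega$. At distance $t$ from a boundary point $\xi$, it has a singularity of degree $-s$ in $t$, with coefficient $M_x(\xi)$. The weights form the best quadrature rule for this distribution. The sample resolves the singularity down to scale $h$, so about $h^{1-d}$ points receive weights of size $h^{d-s}$. This gives the exponent.

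To obtain a limit, we add a ridge penalty and compare the quadrature error with a problem for Poisson points in a half-space. Differentiating in the ridge recovers the squared weights and defines $\gamma$. A leave-one-out estimate then lets the ridge tend to zero. Theorem 1 follows from Theorem 2 by Lindeberg's theorem and tightness. Full proofs are in Appendices A–D. ∎

The role of the LN is to make $\{\Theta(x,\cdot):x\in\mathcal O\}$ precompact even when $\mathcal O$ is unbounded. This is what makes Theorem 1 uniform out to infinity. Depth and LN position affect $\bar f$, $M_x$ and $\gamma$, but not the form of the law.

### 3.2 ReLU networks are stable but never settle

At $p=1$, both the sample size and the sampling density drop out of Theorem 1. Since $\bar f$ is bounded, we obtain the following.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $p=1$, and let $\mathcal O$ be at positive distance from $\Omega$. Then*
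$$\sup_n\ \mathbb E\sup_{x\in\mathcal O}f_n(x)^2<\infty .$$
*The function $f_n$ converges in law on $\mathcal O$ to a Gaussian field with mean $\bar f$ and covariance $\int_{\partial\Omega}\gamma\sigma^2M_xM_{x'}\,d\xi$. This law is independent of $\rho$, of the distribution of $\varepsilon_i$, and of the values of $\sigma$ away from $\partial\Omega$.*

Two networks trained on independent samples therefore continue to disagree outside $\Omega$, however large the samples. At almost every exterior point, each sign of the prediction has positive limiting probability. Averaging over initialisations does not help, since (2) already includes that average.

Other activations fall on either side of this behaviour. For $p<1$ the field fades. For $p>1$ the variance of the prediction diverges, although the LN keeps each individual $f_n$ bounded.

### 3.3 Is random sampling necessary?

One might hope that Corollary 1 reflects a bound valid for all training inputs. For an LN in an arbitrary position, there is not even a polynomial bound.

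**Theorem 3.** *Consider a ReLU network with $d\ge3$ and $L\ge2$ that has an LN, but none in its first hidden layer. For every nonempty open $U\subset\mathbb R^d$ and every $x\in\mathbb R^d$, there are $c>0$ and $\beta>1$ with the following property. For every even $n\ge4$, there are $n$ distinct inputs in $U$, one labelled $1$ and the others $0$, for which $|f_n(x)|\ge c\beta^n$.*

*Proof sketch.* At short range, the kernel decreases like a norm of the displacement. Biases added before the LN make this norm non-Euclidean. Pairs of points at successively smaller scales then act on the weights as successive oblique projections. Kakutani's characterisation of Euclidean norms forces some products of these projections to grow exponentially. The full proof is in Appendix E. ∎

## 4 Related Work

Besides [22], the closest work on networks is that of Xu et al. [21], who derive linear extrapolation for ReLU networks without LN. Kang et al. [13] observe that predictions on high-dimensional out-of-distribution inputs tend towards a constant. Canatar et al. [3] use the replica method to compute kernel regression errors under distribution shift.

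Within the training distribution, kernel interpolation of noisy labels is inconsistent in fixed dimension [18, 8], and Mallinar et al. [16] classify the kinds of overfitting that occur. Deterministic stability bounds for interpolation are known for well-spread inputs [6, 9]. These results concern the region occupied by the data.

The closest limit theorem is due to Tuo and Zou [19]. They obtain variance rates and self-normalised asymptotic normality for linear functionals of kernel ridge regression. Their normality result requires a ridge much larger than $n^{-2s/d}$, which excludes training to convergence, and it does not identify a limiting covariance. We know of no earlier limit law for the extrapolation of a kernel interpolant from random inputs in dimension two or more.

Several ingredients of our proofs come from elsewhere. Reading the smoothness of an NTK from its singularity follows [2, 4]. Boundary regularity is taken from Grubb [7], and a related gain of half a derivative appears in Johnson's work on surface splines [11]. Our sampling estimate adapts the zeros lemma of [17] and the variable-radius method of [14]. The cell problem is in the spirit of stochastic homogenisation [5].

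## 5 Conclusions

A wide ReLU network with an LN, trained to convergence on noisy random data, extrapolates as a fixed extension of the target plus a Gaussian field generated on the boundary of the data. Its stability survives the large-sample limit, and so does its uncertainty.

Our results are confined to the kernel regime, fixed dimension and smooth domains. For $p\ge3/2$ we prove only a lower bound. The coefficient $\gamma$ is given by a variational formula and not in closed form.

## A The NTK as an Elliptic Operator

Throughout the appendices, $c$ and $C$ are positive constants independent of $n$.

Let $z(x)$ be the unit vector in the direction of $(x,\sigma_b\sqrt d)$. It ranges over an open hemisphere. With $q,q'$ as in (1), put $\vartheta_l=\Theta^l/\sqrt{qq'}$, and define $\alpha_l=\alpha_l(x)\in(0,\pi/2)$ by $\tan\alpha_l=\sigma_bq^{-p/2}$. Write $\alpha_l'=\alpha_l(x')$. Then $r_0=\vartheta_0=z(x)\cdot z(x')$, and (1) becomes
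$$\begin{aligned}r_{l+1}&=\cos\alpha_l\cos\alpha_l'\,\kappa(r_l)+\sin\alpha_l\sin\alpha_l',\\ \vartheta_{l+1}&=r_{l+1}+\cos\alpha_l\cos\alpha_l'\,\kappa'(r_l)\,\vartheta_l.\end{aligned}\tag{3}$$
Each $\cos\alpha_l$ is bounded below, since $q\ge\min(1,\sigma_b^2)$. After an LN the variances are constant, so $\Theta$ is a positive constant times $\vartheta_L$.

Let $\Lambda(u)=u^\nu$ if $\nu\notin\mathbb N$, and $\Lambda(u)=u^\nu\log u$ otherwise. Let $\mathcal C^a$ consist of the functions $R(x,v)$ that are smooth for small $v\ne0$ and satisfy $|\partial_x^i\partial_v^jR|\le C_{ij}|v|^{a-|j|}$, locally uniformly in $x$.

**Lemma 1.**

*(a) $\Theta$ is real analytic off the diagonal. If $\mathcal O$ is at positive distance from $\Omega$, then $\{\Theta(x,\cdot):x\in\mathcal O\}$ is bounded in every $C^k(\bar\Omega)$.*

*(b) There are $\epsilon\in(0,\frac12]$, $c_\star\neq0$ and smooth functions $c_l>0$ such that*
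$$\Theta(x,x+v)-c_\star\sum_{l<L}c_l(x)\,\Lambda(\mathsf g_l(v))\ \in\ C^\infty+\mathcal C^{2\nu+\epsilon}.$$
*Here $\mathsf g_l$ are the positive definite quadratic forms at $x$ given by*
$$\mathsf g_0=\tfrac12|dz|^2,\qquad \mathsf g_{l+1}=\tfrac12(d\alpha_l)^2+\kappa'(1)\cos^2\!\alpha_l\;\mathsf g_l. \tag{4}$$

*(c) $\iint\Theta(x,x')u(x)u(x')\,dx\,dx'>0$ for every nonzero real $u\in C_c(\mathbb R^d)$.*

*Proof.* Let $\phi_k=\mathbb E[\phi(u)\mathrm{He}_k(u)]$ be the Hermite coefficients, so that $\kappa(r)=\sum_k\phi_k^2r^k/k!$. The identity $u\phi'=p\phi$ and Gaussian integration by parts give $\phi_{k+2}=(p-k)\phi_k$. Since $\phi$ is not a polynomial, the series has radius of convergence one. By Pringsheim's theorem it is singular at $1$. The recursion also gives
$$(1-r^2)\kappa''+(2p-1)r\kappa'-p^2\kappa=0 .$$
This equation has a regular singular point at $1$, with exponents $0$ and $\nu+1$. The method of Frobenius therefore yields
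$$1-\kappa(r)=\kappa'(1)(1-r)+(1-r)^2B_0(r)+(1-r)\Lambda(1-r)B_1(r), \tag{5}$$
with $B_0,B_1$ analytic at $1$ and $B_1(1)\ne0$. Thus $\kappa'(r)$ is an analytic function plus $B_2(r)\Lambda(1-r)$, where $B_2$ is analytic and $c_\star:=B_2(1)\ne0$.

(a) By (3),
$$1-|r_{l+1}|\ge\cos\alpha_l\cos\alpha_l'\,(1-\kappa(|r_l|)).$$
Hence all $|r_l|<1$ off the diagonal, which gives analyticity. On $\mathcal O\times\bar\Omega$ we have $|r_0|\le1-c$, because $z(\bar\Omega)$ is a compact subset of the open hemisphere disjoint from the closure of $z(\mathcal O)$. The same then holds for every $r_l$. The point $x$ enters (3) only through the bounded quantities $z(x)$ and $\alpha_l(x)$, so the chain rule bounds all derivatives in $x'$.

(b) We have $\mathcal C^a\mathcal C^{a'}\subset\mathcal C^{a+a'}$. For $a>0$, applying a smooth function preserves $C^\infty+\mathcal C^a$. Now use (5) and
$$1-r_{l+1}=1-\cos(\alpha_l-\alpha_l')+\cos\alpha_l\cos\alpha_l'\,(1-\kappa(r_l)).$$
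By induction, $1-r_l$ is the sum of $\mathsf g_l(v)$, a smooth function that is $O(|v|^3)$, and a function lying in $\mathcal C^a$ for every $a<2+2\nu$.

Consequently $(1-r_l)/\mathsf g_l-1\in\mathcal C^{2\epsilon}$ with $\epsilon=\min(1,\nu)/2$. It follows that $\kappa'(r_l)-c_\star\Lambda(\mathsf g_l)\in C^\infty+\mathcal C^{2\nu+\epsilon}$. Insert this into the second line of (3). Products of two singular terms lie in $\mathcal C^{2\nu+\epsilon}$. So do the errors from replacing the smooth factor of a singular term by its value at $v=0$. These values are positive, which proves (b).

(c) By the Schur product theorem and induction in (3), $\Theta$ dominates, as a kernel, $m(x)m(x')F(r_0)$. Here $m>0$ is continuous and $F$ is a non-polynomial power series with nonnegative coefficients. If the integral in (c) vanishes, then $\int P(z(x))\,mu\,dx=0$ for all homogeneous polynomials $P$ of infinitely many degrees of one parity. Since $|z|=1$, either $mu$ or $z_{d+1}mu$ is orthogonal to all even polynomials in $z$. These separate points of the open hemisphere, so $u=0$ by the Stone–Weierstrass theorem. ∎

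Place $\bar\Omega$ in a large flat torus $\mathbb T$. Choose a smooth cutoff $0\le\chi\le1$, equal to one near $\bar\Omega$ and supported inside a fundamental domain. Define
$$A=\chi\,\Theta\,\chi+(1-\chi)(1-\Delta)^{-s}(1-\chi).$$
The kernel of $A$ equals $\Theta$ near $\bar\Omega\times\bar\Omega$.

**Lemma 2.** *We have $A=A_0+A_1$, where $A_1$ has symbol in $S_{1,0}^{-2s-\epsilon}$ and $A_0$ is a classical elliptic pseudodifferential operator of order $-2s$. Near $\bar\Omega$, the symbol of $A_0$ has a single homogeneous term $a(x,\zeta)$, positive and even in $\zeta$. The operator $A:H^{k}(\mathbb T)\to H^{k+2s}(\mathbb T)$ is invertible for all real $k$. The norms*
$$\|\mu\|_A^2=\langle\mu,A\mu\rangle,\qquad\|G\|_*^2=\langle A^{-1}G,G\rangle$$
*are equivalent to those of $H^{-s}$ and $H^s$, respectively.*

*Proof.* By dyadic decomposition in $v$, a cut-off kernel in $\mathcal C^{2\nu+\epsilon}$ has symbol in $S^{-2s-\epsilon}_{1,0}$. Away from the origin, the Fourier transform of $\Lambda(\mathsf g(v))$ is $c_{d,\nu}(\det\mathsf g)^{-1/2}\mathsf g^{-1}(\zeta)^{-s}$, with $c_{d,\nu}\ne0$. Lemma 1(b) thus gives the decomposition, with a principal symbol for $\Theta$ that has no zeros. That symbol is positive because $\Theta$ is positive semidefinite.

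So $A$ is elliptic, self-adjoint and nonnegative. Its null vectors are smooth, and they vanish by Lemma 1(c). The remaining claims follow. ∎

## B The Boundary Singularity of Extrapolation

Let $\mathcal D^k$ be the space of distributions in $H^k(\mathbb T)$ supported in $\bar\Omega$. The space $\mathcal D=\mathcal D^{-s}$ is dual to $H^s(\Omega)$, and point masses span a dense subspace of it. By Lemma 2, each $g\in H^s(\Omega)$ determines a unique $\mu_g\in\mathcal D$ with $A\mu_g=g$ on $\Omega$.

The $A$-orthogonal projection of $\mu_g$ onto the span of the $\delta_{x_i}$ has coefficients $w(g)=\Theta(X,X)^{-1}g(X)$. In particular, for $g_x=\Theta(x,\cdot)|_\Omega$,
$$w_i(x)=w_i(g_x),\qquad\bar f(x)=\langle\mu_{g_x},f^\star\rangle .$$

For $\mu\in\mathcal D$ and $0<\ell\le1$, define the seminorms
$$K_\ell(\mu)=\inf_{u\in L^2(\Omega)}\big(\|\mu-u\|_{H^{-s}}+\ell^s\|u\|_{L^2}\big),\qquad[\mu]=\limsup_{\ell\to0}\ell^{-1/2}K_\ell(\mu).$$
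Let $I(t)=t_+^{-s}/\Gamma(1-s)$, defined by analytic continuation in $s$. It is supported in $t\ge0$ and homogeneous of degree $-s$, with $|\hat I(\tau)|=|\tau|^{s-1}$. On a collar of $\partial\Omega$, use coordinates $(\xi,t)$, where $t$ is signed distance, positive inside. For smooth $\psi$ supported in the collar, $\psi I\in\mathcal D$.

By Lemma 2, $A_0$ has type $-s$ and factorisation index $-s$ in the sense of Grubb. We use the following results from [7, Theorems 2 and 1.3, and Section 4].

There is an operator $\Xi$ mapping $\mathcal D^k$ isomorphically onto $\mathcal D^{k-s}$ for every real $k$. For $\theta\ge0$, let $\mathcal T^\theta$ be the image under $\Xi$ of $H^\theta(\Omega)$ extended by zero. This is Grubb's space $H^{(-s)(\theta-s)}(\bar\Omega)$, and it equals $\mathcal D^{\theta-s}$ for $\theta<1/2$.

- **(G1)** For $\mu\in\mathcal D$, we have $A_0\mu|_\Omega\in H^{s+\theta}(\Omega)$ if and only if $\mu\in\mathcal T^\theta$.
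- **(G2)** Hörmander's space $\mathcal E_{-s}(\bar\Omega)$ is dense in $\mathcal T^\theta$. It contains $C_c^\infty(\Omega)$ and every $\psi I$. Each of its elements has the form $\psi I+\mu'$ with $\mu'\in\mathcal D^{1-s}$.

From now on, $\theta=(1+\epsilon)/2$.

**Lemma 3.** *There is a bounded linear map $M:H^{s+\theta}(\Omega)\to L^2(\partial\Omega)$, whose range contains $C^\infty(\partial\Omega)$, such that*
$$K_\ell(\mu_g)\le C\ell^{1/2}\|g\|_{H^{s+\theta}},\qquad[\mu_g-\psi I]\le C\|Mg-\psi\|_{L^2(\partial\Omega)}. \tag{6}$$
*The function $M_x:=Mg_x$ is nonzero for almost every $x\notin\bar\Omega$.*

*Proof. Step 1: regularity.* Let $g\in H^{s+\theta}(\Omega)$. On $\Omega$ we have $A_0\mu_g=g-A_1\mu_g$. By (G1), if $\mu_g\in\mathcal D^{k-s}$ with $k\ge0$, then $\mu_g\in\mathcal T^{\min(k+\epsilon,\theta)}$. Starting from $k=0$, finitely many steps reach $k=(1-\epsilon)/2$, and one more gives $\mu_g\in\mathcal T^\theta$. Conversely, $A\mu|_\Omega\in H^{s+\theta}(\Omega)$ for $\mu\in\mathcal T^\theta$. By the closed graph theorem, $g\mapsto\mu_g$ is an isomorphism onto $\mathcal T^\theta$.

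*Step 2: the first bound.* Write $\mu_g=\Xi v$ with $v\in H^\theta(\Omega)$, and suppose $\|v\|_{H^\theta}=1$. Since $\theta>1/2$, the trace theorem bounds the $L^2$ norm of $v$ on a boundary strip of width $O(\ell)$ by $C\ell^{1/2}$. Set $v$ to zero within $2\ell$ of $\partial\Omega$. The resulting function has $L^2$ modulus of continuity at most $C\ell^{1/2}$ at scale $\ell$. Its mollification $v_\ell$ at that scale is supported in $\Omega$ and satisfies
$$\|v-v_\ell\|_{L^2}\le C\ell^{1/2},\qquad\|v_\ell\|_{H^k}\le C\ell^{1/2-k}\quad(k\ge1).$$
As $s>1$, the choice $u=\Xi v_\ell$ proves the first bound in (6).

*Step 3: the boundary coefficient.* Interpolation between $\mathcal D^{-s}$ and $\mathcal D^0$ gives $K_\ell(\mu')=O(\ell)$, and so $[\mu']=0$, for $\mu'\in\mathcal D^{1-s}$. We claim that
$$c\|\psi\|_{L^2(\partial\Omega)}\le[\psi I]\le C\|\psi\|_{L^2(\partial\Omega)}. \tag{7}$$
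Since $tI\in H^{1-s}_{\rm loc}$, we may take $\psi$ to be $\psi_0(\xi)$ times a fixed cutoff in $t$.

For the upper bound, let $j_\ell$ be a mollifier at scale $\ell$ supported in $(0,\ell)$. Plancherel's theorem gives
$$\|I-I*j_\ell\|_{H^{-s}(\mathbb R)}+\ell^s\|I*j_\ell\|_{L^2(\mathbb R)}\le C\ell^{1/2}.$$
Take $u=\psi\,(I*j_\ell)$ and integrate in $\xi$.

For the lower bound, choose $k_0\in C_c^\infty(\mathbb R)$ with $\langle I,k_0\rangle=1$, and test against $G=\ell^s\psi_0(\xi)k_0(t/\ell)$. Then
$$\langle\psi I,G\rangle=\ell\big(\|\psi_0\|^2+o(1)\big),\qquad\|G\|_{H^s}+\ell^{-s}\|G\|_{L^2}\le\ell^{1/2}\big(C\|\psi_0\|+o(1)\big),$$
which proves (7).

By (7), Step 2 and (G2), the map $\psi I+\mu'\mapsto\psi|_{\partial\Omega}$ is well defined and extends continuously to $\mathcal T^\theta$. Let $Mg$ be its value at $\mu_g$. Its range contains $C^\infty(\partial\Omega)$ by Step 1. The second bound in (6) follows from (7) by density.

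*Step 4: non-degeneracy.* The map $x\mapsto M_x$ is real analytic on the connected set $\mathbb R^d\setminus\bar\Omega$, so it suffices to show that it is not identically zero. Suppose it is. Then $M(Au|_\Omega)=0$ for smooth $u$ supported outside $\bar\Omega$. The same holds for $u\in C_c^\infty(\Omega)$, because then $\mu_{Au}=u$. By density it holds for all $u\in L^2(\mathbb T)$. But $AL^2=H^{2s}(\mathbb T)$ restricts to a dense subspace of $H^{s+\theta}(\Omega)$. Thus $M=0$, a contradiction. ∎

## C Auxiliary Results for Random Inputs

For $\mu\in\mathcal D$ and a continuous ridge $\lambda\ge0$ on $\bar\Omega$, define
$$E_n(\mu,\lambda)=\min_{w\in\mathbb R^n}\Big\{\Big\|\mu-\sum_iw_i\delta_{x_i}\Big\|_A^2+h^{2\nu}\sum_i\lambda(x_i)w_i^2\Big\}.$$
For $\lambda>0$, put $\mathcal Q_\lambda(G)=\|G\|_*^2+h^{-2\nu}\sum_iG(x_i)^2/\lambda(x_i)$. Completing the square gives
$$E_n(\mu,\lambda)=\max_{G\in H^s(\mathbb T)}\big\{2\langle\mu,G\rangle-\mathcal Q_\lambda(G)\big\}. \tag{8}$$
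The maximiser is $G=A(\mu-\sum_iw_i\delta_{x_i})$, with $w$ the minimiser. It lies in $A\mathcal D$ and satisfies $E_n=\langle\mu,G\rangle=\mathcal Q_\lambda(G)$. The function $\mu\mapsto E_n(\mu,\lambda)^{1/2}$ is a seminorm.

**Lemma 4.**

*(a) $\mathbb E\,E_n(\mu,\lambda)\le C(1+\max\lambda)\,K_h(\mu)^2$.*

*(b) Fix $\eta>0$ and a ridge $\lambda>0$. Outside an event of probability $Ce^{-cn}$, every $G\in A\mathcal D$ satisfies $\|G\|^2_{L^2(\mathbb T)}\le\eta\,\mathcal Q_\lambda(G)$.*

*Proof.* Call a ball $B=B(y,R)$, $y\in\bar\Omega$, *good* if every point of $B\cap\Omega$ is within $\eta_0R$ of a sample point. For $R\le R_0$, the set $B\cap\Omega$ contains a ball of radius $cR$. If $\eta_0$ is small, the sample points in such a good ball therefore control the supremum on $B$ of every polynomial of degree less than $s$. Polynomial approximation and Sobolev embedding give
$$\|G\|^2_{L^2(B)}\le C\Big(R^{2s}|G|^2_{H^s(B)}+R^d\sum_{x_i\in B}G(x_i)^2\Big), \tag{9}$$
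where $|\cdot|_{H^s(B)}$ is the Sobolev–Slobodeckij seminorm.

Let $R(y)$ be the least good radius at $y$ of the form $2^kh$, $k\ge0$. Put
$$R_*(y)=\sup\{R(y'):y'\in\bar\Omega,\ |y-y'|\le R(y')\}.$$
If $R_*(y)=2^kh$ with $k\ge1$, there is a sample-free ball of radius $\eta_02^{k-1}h$ centred in $\Omega\cap B(y,2^{k+1}h)$. A union bound over a net of bounded size shows that this has probability at most $C\exp(-c2^{kd})$. Thus $\mathbb ER_*(y)^{2s}\le Ch^{2s}$. Similarly, $\sup_yR(y)$ exceeds any fixed positive number with exponentially small probability.

When $\sup R\le R_0$, Besicovitch's theorem covers $\Omega$ by balls $B(y,R(y))$ with bounded overlap. Dividing (9) by $R^{2s}$ and summing gives
$$\int_\Omega G^2R_*^{-2s}\le C\,\mathcal Q_1(G). \tag{10}$$
By (8), it follows that $E_n(\mu,1)\le C\big(\|\mu-u\|_{H^{-s}}^2+\int u^2R_*^{2s}\big)$ for every $u\in L^2(\Omega)$. On the exceptional event, use $E_n\le\|\mu\|_A^2\le Ch^{-2s}K_h(\mu)^2$. Since $E_n(\mu,\lambda)\le(1+\max\lambda)E_n(\mu,1)$, this proves (a).

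The inclusion $A\mathcal D\subset L^2(\mathbb T)$ is compact, and restriction to $\Omega$ is injective on $A\mathcal D$. Hence for every $\eta'>0$,
$$\|G\|_{L^2(\mathbb T)}\le\eta'\|G\|_*+C_{\eta'}\|G\|_{L^2(\Omega)}\qquad(G\in A\mathcal D).$$
Combining this with (10), on the event that $\sup R$ is small, proves (b). ∎

Fix $0<\omega\le1$. Call an index $i$ *crowded* if another input lies within $\omega h$ of $x_i$. For any $\mu\in\mathcal D$ and any $w\in\mathbb R^n$,
$$\sum_{i\text{ not crowded}}w_i^2\le C(\omega h)^{-2\nu}\Big(\Big\|\mu-\sum_iw_i\delta_{x_i}\Big\|_A^2+K_h(\mu)^2\Big). \tag{11}$$
To prove this, let $V$ be the left side. Let $F$ be the sum of disjoint bumps of radius $\omega h/2$ and height $w_i$ at the uncrowded points. Then
$$\Big\langle\sum_iw_i\delta_{x_i},F\Big\rangle=V,\qquad\|F\|_{H^s}^2+h^{-2s}\|F\|^2_{L^2}\le C(\omega h)^{-2\nu}V.$$
Splitting $\sum_iw_i\delta_{x_i}$ as $(\sum_iw_i\delta_{x_i}-\mu)+(\mu-u)+u$ gives (11).

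The next lemma controls the remaining indices. It is the only place where $p<3/2$ is needed.

**Lemma 5.** *Let $\nu<1$ and $g\in H^{s+\theta}(\Omega)$. Put $S_n=\mathbb E\sum_iw_i(g)^2$, and let $S_n^\omega$ be the same expectation restricted to crowded indices. Then*
$$\sup_nh^{2\nu-1}S_n\le C\|g\|^2_{H^{s+\theta}},\qquad\limsup_nh^{2\nu-1}S_n\le C\|Mg\|_{L^2}^2,$$
$$\limsup_nh^{2\nu-1}S_n^\omega\le C\omega^{d-2\nu}\|Mg\|^2_{L^2}.$$

*Proof.* Write $K=K_h(\mu_g)$. For the first $m$ inputs, define:

- $G_m=Ae_m$, where $e_m$ is the residual of $\mu_g$ after projection onto their point masses;
- $P_m(y)$, the $A$-distance from $\delta_y$ to the span of these point masses;
- $D_m(y)$, the distance from $y$ to the nearest of these inputs.

The function $G_m$ vanishes at $x_1,\dots,x_m$. The embedding $H^s\subset C^\nu$ gives $P_m\le CD_m^\nu$, and testing against a bump gives $P_m\ge cD_m^\nu$.

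When $x_{m+1}$ is added, Gram–Schmidt shows that its weight is $w^{\rm new}=G_m(x_{m+1})/P_m(x_{m+1})^2$, and that
$$\|G_{m+1}-G_m\|_*=|w^{\rm new}|\,P_m(x_{m+1}). \tag{12}$$
By exchangeability,
$$S_{m+1}=(m+1)\,\mathbb E\int_\Omega G_m^2P_m^{-4}\rho. \tag{13}$$
This is at most $C_m\|\mu_g\|_A^2$, because $|G_m|\le\|\mu_g\|_AP_m$ and $2\nu<d$. We may therefore assume that $n$ is large.

Let $H(G,y)$ be the $C^\nu$ seminorm of $G$ on $B(y,h)$. For $y\in\Omega$, rescaled Sobolev embedding gives
$$H(G,y)^2\le C\big(|G|^2_{H^s(B(y,h))}+h^{-2s}\|G\|^2_{L^2(B(y,h)\cap\Omega)}\big). \tag{14}$$
Also $H(G,y)\le C\|G\|_*$. For $m\in\{n-2,n-1\}$, Lemma 4(a) and (13) give
$$J_m:=\mathbb E\Big[\|G_m\|_*^2+h^{-2s}\!\int_{\Omega\cap\{D_m\le2h\}}\!G_m^2\Big]\le C\big(K^2+h^{2\nu}S_{m+1}\big). \tag{15}$$

The quantity $S_n^\omega$ is (13) with $m=n-1$ and the integral restricted to $D_{n-1}\le\omega h$. If $x_j$ is the input nearest to $y$, the integrand at $y$ is at most $CH(G_{n-1},x_j)^2|y-x_j|^{-2\nu}$. Hence
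$$S_n^\omega\le C\omega^{d-2\nu}h^{-2\nu}\;\mathbb E\sum_{j<n}H(G_{n-1},x_j)^2 .$$

We split the last sum in two. First take those $j$ for which no other point among $x_1,\dots,x_{n-1}$ is within $h$ of $x_j$. Their balls have bounded overlap, so by (14) they contribute at most $CJ_{n-1}$. By exchangeability, the other indices contribute
$$(n-1)\,\mathbb E\big[\mathbf 1\{D_{n-2}(x_{n-1})\le h\}\,H(G_{n-1},x_{n-1})^2\big].$$
Write $G_{n-1}=G_{n-2}+(G_{n-1}-G_{n-2})$. By (12), the difference contributes at most $Ch^{2\nu}S_{n-1}$. The function $G_{n-2}$ is independent of $x_{n-1}$, so by (14) and Fubini's theorem it contributes at most $CJ_{n-2}$. With (15), we obtain
$$S_n^\omega\le C\omega^{d-2\nu}\big(h^{-2\nu}K^2+S_n+S_{n-1}\big). \tag{16}$$

By (11) and Lemma 4(a), $S_n-S_n^\omega\le C(\omega h)^{-2\nu}K^2$. Choosing $\omega$ small and absorbing $S_n$, we find that $\tilde S_n=n^{(1-2\nu)/d}S_n$ satisfies
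$$\tilde S_n\le Ch^{-1}K^2+\tfrac12\tilde S_{n-1}.$$
The first two claims follow from (6). The third then follows from (16). ∎

## D Proof of Theorems 1 and 2

### D.1 The half-space problem

Fix $\xi\in\partial\Omega$ and an orthonormal frame whose last vector is the inner normal. Write points as $(y',t)$ in this frame. Let $Q_T=(-T/2,T/2)^d$, let $\Pi$ be a unit-intensity Poisson process on $\{t>0\}$, and put
$$\|G\|_\xi^2=(2\pi)^{-d}\int|\hat G(\zeta)|^2a(\xi,\zeta)^{-1}d\zeta .$$
For numbers $\lambda,m>0$, define
$$F_{T,m}=\sup_{G\in C_c^\infty(Q_T)}\Big\{2\langle I,G\rangle-\|G\|_\xi^2-\lambda^{-1}\sum_{y\in\Pi}G(y)^2-mT^{-2s}\|G\|_{L^2}^2\Big\},$$
$$\Phi(\xi,\lambda)=\sup_{\text{frames}}\ \inf_{m>0}\ \limsup_{T\to\infty}\ T^{1-d}\,\mathbb EF_{T,m}.$$
For fixed $T$ and $m$, the variable $F_{T,m}$ is nonnegative and bounded. The last term in its definition will absorb interactions between neighbouring cubes.

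We record two properties of $\Phi$. First, changing $a(\xi,\cdot)$ and $\lambda$ by factors within $1\pm\eta$ changes $F_{T,m}$ by a factor $1+O(\eta)$. Hence $\Phi$ is continuous once it is known to be finite.

Second, let $R=\lambda^{1/(2s)}$ and test with $G=cR^s\chi_0(y'/T)k_0(t/R)$. Here $\chi_0\ge0$ is a bump, $k_0$ is as in Lemma 3, and $c$ is small. For large $T$, the linear term is of order $cRT^{d-1}$, and the expected quadratic terms are $O(c^2RT^{d-1})$. Therefore
$$\Phi(\xi,\lambda)\ge c\lambda^{1/(2s)}. \tag{17}$$

**Lemma 6.** *$\Phi$ is finite. For $g\in H^{s+\theta}(\Omega)$ and every continuous ridge $\lambda>0$,*
$$h^{-1}E_n(\mu_g,\lambda)\ \longrightarrow\ \int_{\partial\Omega}\rho^{-1/d}\,\Phi\big(\xi,\lambda\rho^{2\nu/d}\big)\,(Mg)^2\,d\xi\qquad\text{in }L^1. \tag{18}$$

*Proof. Step 1: flat patches.* Fix a small $\eta>0$. A *patch* consists of a point $\xi_j\in\partial\Omega$, a frame there, and a side length $b_j$. Write $\partial\Omega$ locally as a graph in that frame. Let $\Psi_j$ be the vertical shear of $Q_{b_j}$ that sends $\{t=0\}$ onto this graph. It preserves volume, and its derivative at the origin is the identity.

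Take finitely many patches whose images have disjoint closures. Make them so small that $\rho$, $\lambda$, and the principal symbol in the coordinates $\Psi_j$ are within a factor $1\pm\eta$ of their values at $\xi_j$. Choose $\chi_j\in C_c^\infty(Q_{b_j})$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $Q_{(1-\eta)b_j}$. For given real numbers $M_j$, define
$$G_j=\chi_j\cdot(G\circ\Psi_j),\qquad\langle\mu^\sharp,G\rangle=\sum_jM_j\langle I,G_j\rangle .$$
By homogeneity of $I$, we have $\mu^\sharp=\psi I$ for a smooth $\psi$. For small patches, its boundary values on patch $j$ are $M_j\chi_j(1+O(\eta))$.

The principal symbol of $A^{-1}$ is $1/a$ near $\bar\Omega$. Gårding's inequality therefore gives
$$\sum_j\|G_j\|_{\xi_j}^2\le(1+C\eta)\|G\|_*^2+C'\|G\|_{L^2}^2 \tag{19}$$
for all $G$. If $G$ is supported where the cutoffs equal one, it also gives
$$\|G\|_*^2\le(1+C\eta)\sum_j\|G_j\|^2_{\xi_j}+C'\|G\|^2_{L^2}. \tag{20}$$
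Here $C'$ may depend on the patches and on $\eta$, while $C$ does not.

Outside an exponentially unlikely event, the sample can be coupled to lie between Poisson processes of intensities $(1\pm\eta)n\rho$. On the upper half of patch $j$, it then lies between homogeneous Poisson processes of intensities $\ell_j^{-d}=(1\pm3\eta)n\rho(\xi_j)$. For either process $\Pi_j$, put $\lambda_j=\lambda(\xi_j)\rho(\xi_j)^{2\nu/d}$ and
$$q_{j,b}(G)=\|G\|^2_{\xi_j}+\ell_j^{-2\nu}\lambda_j^{-1}\sum_{y\in\Pi_j}G(y)^2+mb^{-2s}\|G\|^2_{L^2}.$$
On the patch, $\ell_j^{-2\nu}\lambda_j^{-1}=(1+O(\eta))h^{-2\nu}/\lambda$. The substitution $G(y)=\ell_j^s\tilde G(y/\ell_j)$ shows that
$$\sup_{G\in C_c^\infty(Q_b)}\{2\langle I,G\rangle-q_{j,b}(G)\}=\ell_j^d\,F_{b/\ell_j,m}, \tag{21}$$
where $F$ is evaluated at $(\xi_j,\lambda_j)$ on the rescaled process.

Let $\Phi_j$ be the quantity defining $\Phi(\xi_j,\lambda_j)$ for the frame of patch $j$, before the supremum over frames is taken. Put
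$$V=\sum_jM_j^2\,b_j^{d-1}\rho(\xi_j)^{-1/d}\,\Phi_j .$$

*Step 2: upper bound.* Use the smaller Poisson processes, and let $G$ maximise (8) for $\mu^\sharp$. By (19) and Lemma 4(b), for each fixed $m$,
$$\sum_jq_{j,b_j}(G_j)\le(1+C\eta)E_n(\mu^\sharp,\lambda)$$
outside an exponentially unlikely event. Each $G_j$ is an $H^s$ limit of functions in $C_c^\infty(Q_{b_j})$, and $E_n(\mu^\sharp,\lambda)=\sum_jM_j\langle I,G_j\rangle$. Cauchy–Schwarz and (21) thus give
$$E_n(\mu^\sharp,\lambda)\le(1+C\eta)\sum_jM_j^2\,\ell_j^d\,F_{b_j/\ell_j,m}.$$
On the exceptional event, $E_n\le\|\mu^\sharp\|_A^2$. Take expectations, let $n\to\infty$, and then let $m\to\infty$:
$$\limsup_nh^{-1}\mathbb E\,E_n(\mu^\sharp,\lambda)\le(1+C\eta)V. \tag{22}$$

*Step 3: lower bound.* Use the larger Poisson processes. Fix $T_j$, and let $b=T_j\ell_j$. Consider all cubes $Q$ of side $b$ that lie in $Q_{(1-\eta)b_j}$ and are centred on the lattice $(1+\eta)b\,\mathbb Z^{d-1}\times\{0\}$. In each, choose a function $G_Q$ that nearly attains the corresponding supremum (21).

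The multiplier $1/a(\xi_j,\cdot)$ is homogeneous of degree $2s$, so its kernel is $O(|v|^{-d-2s})$ off the origin. The cubes are $\eta b$ apart. Hence
$$\Big\|\sum_QG_Q\Big\|^2_{\xi_j}\le\sum_Q\Big(\|G_Q\|^2_{\xi_j}+C_0(\eta b)^{-2s}\|G_Q\|^2_{L^2}\Big).$$
Take $m=C_0\eta^{-2s}+1$ and $G=\sum_jM_j\sum_QG_Q\circ\Psi_j^{-1}$. For large $n$ we have $C'\le b^{-2s}$, so (20) gives
$$\mathcal Q_\lambda(G)\le(1+C\eta)\sum_jM_j^2\sum_Qq_{j,b}(G_Q).$$
Testing (8) with $G/(1+C\eta)$ yields
$$E_n(\mu^\sharp,\lambda)\ge(1+C\eta)^{-1}\sum_jM_j^2\,\ell_j^d\sum_QF^{(Q)} .$$
For each $j$, the $F^{(Q)}$ are independent copies of the bounded variable $F_{T_j,m}$. Their number is at least $(1-C\eta)(b_j/b)^{d-1}$, which tends to infinity. We can choose $T_j$ so that $T_j^{1-d}\mathbb EF_{T_j,m}$ exceeds any given number below $\Phi_j$. By the law of large numbers,
$$\mathbb P\big(h^{-1}E_n(\mu^\sharp,\lambda)\ge V'\big)\to1\qquad\text{for every }V'<(1-C\eta)V. \tag{23}$$
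Applied to one patch, (23), Lemma 4(a) and (7) give $\Phi(\xi,\lambda)\le C(1+\lambda)$ for every number $\lambda>0$. So $\Phi$ is finite and continuous.

*Step 4: approximation.* At each boundary point, choose a frame that attains $\Phi$ up to a factor $1-\eta$. By Vitali's theorem, finitely many arbitrarily small patches have disjoint traces covering all but area $\eta$ of $\partial\Omega$. Shrinking them by a factor $1-\eta$ makes the patches themselves disjoint, since each then projects normally into its original trace.

Let $M_j$ be the values at $\xi_j$ of a continuous $L^2$ approximation to $Mg$. By (6), we can make $[\mu_g-\mu^\sharp]$ arbitrarily small, and $V$ arbitrarily close to the integral in (18). By Lemma 4(a),
$$\limsup_nh^{-1}\mathbb E\big(E_n(\mu_g,\lambda)^{1/2}-E_n(\mu^\sharp,\lambda)^{1/2}\big)^2\le C[\mu_g-\mu^\sharp]^2 .$$
Thus (22) and (23) show that the integral in (18) bounds $h^{-1}E_n(\mu_g,\lambda)$ asymptotically from above in mean and from below in probability. For nonnegative variables, these two facts imply convergence in $L^1$. ∎

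### D.2 Proof of Theorem 2

The function $E_n$ is concave and nondecreasing in the ridge. Since $\Phi$ is continuous and $Mg$ can be any smooth function, Lemma 6 shows that each $\Phi(\xi,\cdot)$ has these properties too. Define
$$\gamma(\xi)=\lim_{\lambda\downarrow0}\frac{\Phi(\xi,2\lambda)-\Phi(\xi,\lambda)}{\lambda}.$$
The limit is increasing. It is positive, because (17) shows that $\Phi(\xi,\cdot)$ is not constant. It depends only on the symbol and the normal at $\xi$.

Fix $g\in H^{s+\theta}(\Omega)$ and a continuous $\varphi>0$. Let $w^\tau$ attain $E_n(\mu_g,\tau\varphi)$, so that $w^0=w(g)$. Put
$$U_n(\tau)=h^{2\nu-1}\sum_i\varphi(x_i)(w_i^\tau)^2 .$$
Comparing minimisers shows that $U_n$ is nonincreasing and that
$$U_n(2\tau)\le\frac{E_n(\mu_g,2\tau\varphi)-E_n(\mu_g,\tau\varphi)}{\tau h}\le U_n(0). \tag{24}$$
By Lemma 6, the middle term converges in $L^1$ to a constant. By monotone convergence, as $\tau\downarrow0$ that constant increases to
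$$U=\int_{\partial\Omega}\varphi\,\gamma\,\rho^{(2\nu-1)/d}(Mg)^2\,d\xi .$$
So $U_n(0)$ exceeds any number below $U$ with probability tending to one. Since $2\nu-1=2(p-1)$ and $M_x\ne0$ almost everywhere, this proves the statement for $p\ge3/2$.

Now let $\nu<1$. Lemma 5 gives $U\le C\|Mg\|^2_{L^2}$. As $\gamma$ is lower semicontinuous and $Mg$ can be any smooth function, $\gamma$ is bounded. Pythagoras' theorem and the minimality of $w^{2\tau}$ give
$$\Big\|\sum_i(w_i^{2\tau}-w_i^0)\delta_{x_i}\Big\|_A^2\le2\tau h\,U_n(0).$$
Apply (11) with $\mu=0$ to this difference. We obtain
$$U_n(0)^{1/2}\le U_n(2\tau)^{1/2}+C\omega^{-\nu}\big(\tau U_n(0)\big)^{1/2}+C\Big(h^{2\nu-1}\!\!\sum_{i\text{ crowded}}\!(w_i^0)^2\Big)^{1/2}.$$
Let $n\to\infty$, then $\tau\to0$, then $\omega\to0$. By Lemma 5, the last two terms vanish in mean square. Together with (24), this proves
$$h^{2\nu-1}\sum_i\varphi(x_i)\,w_i(g)^2\ \longrightarrow\ \int_{\partial\Omega}\varphi\,\gamma\,\rho^{2(p-1)/d}(Mg)^2\,d\xi \tag{25}$$
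in probability. Linearity in $\varphi$ and polarisation in $g$ complete the proof. ∎

### D.3 Proof of Theorem 1

Define the random linear functional
$$Z_n(g)=h^{p-1}\sum_iw_i(g)\sigma(x_i)\varepsilon_i-h^{p-1}\Big\langle\mu_g-\sum_iw_i(g)\delta_{x_i},\,f^\star\Big\rangle .$$
Then $Z_n(g_x)=n^{(1-p)/d}(f_n(x)-\bar f(x))$. By Lemmas 3 and 4, the second term has mean square at most $Ch^{2\nu}\|g\|^2_{H^{s+\theta}}$, which tends to zero. With Lemma 5,
$$\mathbb EZ_n(g)^2\le C\|g\|^2_{H^{s+\theta}}. \tag{26}$$

By (25), the measure $h^{2p-2}\sum_iw_i(g)^2\delta_{x_i}$ converges weakly in probability. The limit has no atoms because $d\ge2$. Hence $h^{p-1}\max_i|w_i(g)|\to0$ in probability. Apply Lindeberg's theorem conditionally on the inputs, using (25) with $\varphi=\sigma^2$. It shows that $Z_n(g)$ converges to a centred Gaussian of variance
$$\int_{\partial\Omega}\sigma^2\gamma\,\rho^{2(p-1)/d}(Mg)^2\,d\xi .$$
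By linearity in $g$, the finite-dimensional distributions of $Z_n(g_x)$ converge to those of $Z$.

Choose $k>s+\theta+d/2$, so that the inclusion $H^k(\Omega)\subset H^{s+\theta}(\Omega)$ is Hilbert–Schmidt. Summing (26) over an orthonormal basis of $H^k(\Omega)$ gives
$$\sup_n\mathbb E\|Z_n\|^2_{H^k(\Omega)^*}<\infty .$$
By Lemma 1(a), the closure of $\{g_x:x\in\mathcal O\}$ is compact in $H^k(\Omega)$. This gives the moment bound in Theorem 1. By the Arzelà–Ascoli theorem, it also gives tightness of $Z_n$ in the continuous functions on that closure. Convergence in law on $\mathcal O$ follows. Non-degeneracy follows from Lemma 3 and $\gamma>0$. ∎

## E Proof of Theorem 3

We use two classical theorems.

- **Barabanov** [1, 20]. Let $\mathcal P$ be a compact set of real matrices with no common nontrivial invariant subspace. Then there are a norm and a number $\beta_0$ such that $\max_{P\in\mathcal P}\|Pv\|=\beta_0\|v\|$ for all $v$.
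- **Kakutani** [12]. If every plane through the origin of a three-dimensional real normed space is the range of a projection of norm one, then the norm is Euclidean.

*Step 1: a non-Euclidean norm.* The function $\Theta(x,\cdot)$ is analytic on the connected set $\mathbb R^d\setminus\{x\}$ and positive near $x$. We can therefore choose $\bar x\in U\setminus\{0,x\}$ with $\Theta(x,\bar x)\ne0$.

For ReLU, $\kappa'(r)=1-\arccos(r)/\pi$, so $\nu=1/2$ and $c_\star<0$. By Lemma 1(b) and symmetry, there is a vector $u_0$ such that
$$\Theta(\bar x+y,\bar x+y')=\Theta(\bar x,\bar x)+u_0\cdot(y+y')-N(y-y')+o(|y|+|y'|), \tag{27}$$
where $N=|c_\star|\sum_lc_l(\bar x)\sqrt{\mathsf g_l}$. This is a norm, smooth off the origin.

Let $u$ be parallel to $\bar x$ and $u'$ perpendicular to it, both nonzero. By rotational symmetry, they are orthogonal for every $\mathsf g_l$. The first hidden layer has no LN, so $d\alpha_0(u)\ne0=d\alpha_0(u')$. By (4), the ratios $\mathsf g_l(u)/\mathsf g_l(u')$ differ for $l=0$ and $l=1$. The strict form of Minkowski's inequality gives
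$$N(u+u')^2=N(u-u')^2>N(u)^2+N(u')^2 .$$
So $N$ violates the parallelogram law. We restrict it to a three-dimensional subspace $Y$ containing $u$ and $u'$.

*Step 2: growing products.* For $v\in Y$ with $N(v)=1$, let $v^*\in Y$ be the gradient of $N|_Y$ at $v$, so that $v^*\cdot v=1$. Then
$$P_ve=e-(e\cdot v)\,v^*$$
defines a projection of $Y$ onto $v^\perp$. These projections form a compact set. A common invariant subspace containing $e\neq0$ contains $v^*$ whenever $e\cdot v\ne0$, and hence contains every $v^*$ by continuity. The $v^*$ span $Y$, so Barabanov's theorem applies.

Suppose $\beta_0\le1$. By Kakutani's theorem, Barabanov's norm has the form $(e^\top Be)^{1/2}$. Each $P_v$ is then a $B$-orthogonal projection, so $v^*$ is parallel to $B^{-1}v$. Thus $N$ is constant on the ellipsoid $v^\top B^{-1}v=1$, which contradicts Step 1. Hence $\beta_0>1$.

*Step 3: the training inputs.* Write $n=2k+2$. Take the inputs $\bar x$ and $\bar x+\eta y$, where $y$ ranges over
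$$v_0,\quad\pm\tau v_1,\quad\pm\tau^2v_2,\quad\dots,\quad\pm\tau^kv_k .$$
Here $v_j\in Y$ and $N(v_j)=1$. Eliminate the weight of $\bar x$ from the system $\Theta(X,X)w=\Theta(X,x)$, divide by $\eta$, and let $\eta\to0$. By (27), the system tends to
$$\sum_{y'}\big(N(y)+N(y')-N(y-y')\big)\,w_{y'}=\varkappa N(y)+e\cdot y ,$$
where $\varkappa=\Theta(x,\bar x)/\Theta(\bar x,\bar x)\ne0$, and $e\in Y$ does not depend on the $v_j$.

Divide row $y$ by $N(y)$ and let $\tau\to0$. For $y=\tau^jv$ and $y'=\tau^iv'$, the matrix entry tends to
$$1+(v')^*\cdot v\ \text{ if }i<j,\qquad2\ \text{ if }y'=y,\qquad0\ \text{ otherwise}.$$
The limiting matrix is triangular and invertible. The true weights are therefore arbitrarily close to the limiting ones when first $\tau$ and then $\eta$ is chosen small enough.

Choose $v_0$ with $e\cdot v_0=0$. The first limiting equation gives $v_0$ the weight $\varkappa/2$. Put $e_0=e-\varkappa v_0^*/2$, which is nonzero because $e_0\cdot v_0=-\varkappa/2$. Let $t_j$ be the limiting weight of $\tau^jv_j$ minus that of $-\tau^jv_j$. Subtracting the two equations at scale $j$ gives
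$$t_j=e_{j-1}\cdot v_j,\qquad\text{where}\qquad e_j=e_{j-1}-t_jv_j^*=P_{v_j}e_{j-1}.$$

By Step 2, we can choose $v_1,\dots,v_{k-1}$ so that $\|e_{k-1}\|=\beta_0^{k-1}\|e_0\|$ in Barabanov's norm. A suitable $v_k$ then gives $|t_k|\ge c\beta_0^k$. One of the last two inputs therefore has a weight of absolute value at least $c\beta_0^k$, after decreasing $c$. Label that input $1$ and all others $0$. The theorem follows with $\beta=\sqrt{\beta_0}$. ∎
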